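# Lower Bounds for the Knapsack Problem with Fixed Items and Variable Capacity

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The items of an $n$-variable knapsack problem are fixed in advance, and a capacity of at most $B$ times the least weight is then presented. We count the comparisons and roundings needed to solve the problem when both are applied only to affine expressions, with arbitrary real constants and free preprocessing. The two-variable algorithm of Hirschberg and Wong works in this way and takes $O(\log B)$ steps. The optimum for two variables is shown to be $\log_2\log_2 B+O(1)$. For fixed $n$ and large $B$ it is $2^{\Theta(n)}\log\log B$, and exponentially many roundings are needed to get below order $\log B$ at all. The lower bounds are unconditional. They also show that short descriptions of the infeasible right-hand sides of an integer program need exponentially many auxiliary integer variables, and a polynomial of exponential degree to bound their number of pieces.

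KEY WORDS AND PHRASES: knapsack problem, lower bounds, floor function, parametric integer programming, geometry of numbers

## 1. Introduction

For positive real weights $a_i$ and values $c_i$, we study the function

$$f(b)=\max\{cX:\ aX\le b,\ X_1,\dots,X_n\text{ nonnegative integers}\}.\tag{1}$$

Hirschberg and Wong [13] solved the case $n=2$ in logarithmically many iterations and conjectured that polynomial time suffices for every fixed $n$. Lenstra [17] proved the conjecture. A recent preprint [23] reports a singly exponential dependence on $n$.

The algorithm of [13] makes very limited use of the capacity. Apart from steps whose multiplier is at most 1, it divides only by numbers that come from Euclid's algorithm on the weights. Once the items are fixed, it therefore needs only additions, multiplications by constants, comparisons and roundings. We ask how far such an algorithm can be improved if all work on the items is free.

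Fix $a$, $c$ and an integer $B\ge4$, and let $0\le b\le B\min a_i$. A *rounding program* is a finite tree. The quantities available at a node are the affine functions of $b$ and of the results of earlier roundings, with arbitrary real coefficients attached to that node. An inner node either rounds such a quantity down, or tests whether it is nonnegative and branches. A leaf outputs such quantities. The *cost* is the largest number of inner nodes on a path. The Gomory functions of Blair and Jeroslow [2] are further examples of such programs.

Let $T(n,B)$ be the least cost that suffices, for all $a$ and $c$, to output an optimal $X$ for every $b$ in the range. Logarithms are binary, and $O_n$ allows constants that depend on $n$. We prove the following.

(A) $T(2,B)=\log\log B+O(1)$.

(B) For $n\ge16$,
$$\frac{2^{n/2}}{128\,n}\log\log B-O_n(1)\ \le\ T(n,B)\ \le\ n^{O(1)}2^n\log\log B+O_n(1).$$

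(C) The upper bound in (B) uses $n^{O(1)}2^n$ roundings. For fixed $n$, programs with at most $2^{n/2}/(256n)-1$ roundings per path need $\frac12\log B-O_n(1)$ tests in the worst case.

The lower bounds hold even if only $f(b)$ is wanted.

The closest upper bounds are those of Kannan [16] and of Eisenbrand and Shmonin [8, Theorem 4.1]. By the latter, the infeasible right-hand sides of an integer program of fixed format form a union of polynomially many projections of integer points of polyhedra. The bounds there on the degree of the polynomial and on the number of auxiliary variables are superexponential in $n$. Nguyen and Pak [20] showed that Kannan's partition needs exponentially many parts if auxiliary variables are forbidden. For knapsack equations we show that the degree and the number of auxiliary variables must both be $2^{\Omega(n)}$, and that both can be $2^{O(n)}$ (Corollary 3).

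The earlier lower bounds known to us do not give this. The logarithmic bound of [3] for two variables concerns a model without rounding. Bounds on periods, as in [18], concern the size of constants, which is free here. The exponential bound of [5] concerns coverings of lattice-free sets by splits.

## 2. Preliminary Lemmas

LEMMA 1. *To each leaf below $k$ roundings there belongs a convex set $C\subset\mathbb R^{1+k}$ such that $b$ reaches the leaf with rounding results $z\in\mathbb Z^k$ if and only if $(b,z)\in C$. If the cost is $T$, the sum of $2^k$ over the leaves is at most $2^T$.*

PROOF. For integral $z_i$, the equation $z_i=\lfloor\xi\rfloor$ means $z_i\le\xi<z_i+1$. These inequalities, the tests on the path and the range of $b$ define $C$. A leaf below $t$ tests has $2^k\le2^{T-t}$, and the numbers $2^{-t}$ sum to 1. □

For integer weights, a *gap* is an integer $b\in[0,B\min a_i]$ that is not a nonnegative integer combination of the $a_i$. A *piece of rank $k$* is the set of first coordinates of the integer points of a convex subset of $\mathbb R^{1+k}$. If $c=a$, the gaps are the integers in the range with $f(b)<b$. This is a linear inequality at each leaf, so the gaps reaching a leaf below $k$ roundings form a piece of rank $k$.

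The next argument is known. Just, Meyer auf der Heide and Wigderson [14] used progression-free sets against trees with division by constants, and the case $q=2$ is the midpoint lemma of [19].

LEMMA 2. *Let $\Gamma$ be a union of pieces of ranks $k_1,\dots,k_L$, let $S\subset\Gamma$, and let $q\ge2$. Suppose that no two distinct members of $S$ are the ends of a $(q+1)$-term arithmetic progression in $\Gamma$. Then $\sum q^{k_i+1}\ge|S|$.*

PROOF. Lift each member of $S$ to an integer point of one of the convex sets. If two lifts in the same set were congruent modulo $q$, the $q+1$ equally spaced points from one to the other would be integer points of that set. □

For the upper bounds we pass to integer data by the decomposition of Frank and Tardos [9].

LEMMA 3. *For $a\in\mathbb R^n$ there is $\tilde a\in\mathbb Z^n$ with $\|\tilde a\|_\infty=B^{O_n(1)}$ and the following property. With $n$ roundings and $O(n)$ tests, any real $b$ can be turned into an integer $\tilde b$ such that $aX\le b$ and $\tilde aX\le\tilde b$ are equivalent for all integral $X$ with $\|X\|_\infty\le B$. If $b=0$, then $\tilde b=0$.*

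PROOF. We use induction on the number of nonzero entries of $a$. For $a=0$, take $\tilde a=0$, with $\tilde b=0$ if $b\ge0$ and $\tilde b=-1$ otherwise.

For $a\ne0$, scale so that $\|a\|_\infty=1$. Dirichlet's theorem gives a positive integer $q\le(4nB)^n$ and $p\in\mathbb Z^n$ such that $a'=qa-p$ has $\|a'\|_\infty\le1/(4nB)$. The vector $a'$ has fewer nonzero entries than $a$. Put $\beta=\lfloor qb+\frac12\rfloor$ and $b'=qb-\beta$. Then
$$q(aX-b)=(pX-\beta)+(a'X-b'),\qquad|a'X-b'|\le\tfrac34 .$$
So $aX\le b$ holds exactly when $pX<\beta$, or $pX=\beta$ and $a'X\le b'$.

Obtain $\tilde a',\tilde b'$ by induction. Let $H=nB\|\tilde a'\|_\infty+1$ and truncate $\tilde b'$ to $[-H,H]$ by two tests. Take $\tilde a=2Hp+\tilde a'$ and $\tilde b=2H\beta+\tilde b'$. □

Apply the lemma, with $B+1$ in place of $B$, to $a$ and $b$, and also to $c$ and $0$. The new weights and values are positive. Since $B+1$ copies of any item remain infeasible, the feasible points and their order by value are unchanged. In upper bounds we may therefore assume that $a,c,b$ are integers of size $B^{O_n(1)}$, with $b<(B+1)\min a_i$.

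## 3. The Knapsack Problem with Two Variables

We shall use the inequality
$$|j\sqrt2-i|\ge1/(4j)\qquad(i,j\text{ integers},\ j\ge1).\tag{2}$$
It holds because $|2j^2-i^2|\ge1$, while $0<i+j\sqrt2<4j$ whenever the left side is below 1.

THEOREM 1. $T(2,B)=\log\log B+O(1)$.

PROOF. For the lower bound take $a=c=(1,\sqrt2)$. We first show that
$$b-f(b)<13/b\qquad(b\ge2).\tag{3}$$
Let $P/Q$ be the last convergent of $\sqrt2$ with $Q\le b/\sqrt2$, so that $Q>b/(3\sqrt2)$. For $0\le j<Q$ the numbers $jP/Q$ run through all multiples of $1/Q$ modulo 1, and they differ from $j\sqrt2$ by less than $1/Q$. Hence some $b-j\sqrt2\ge0$ has fractional part at most $3/Q$, which gives (3).

Now let $N_s=512^s$ and $b_s=N_s+1/(5N_s)$, for all $s\ge0$ with $N_s<B$. A weight $i+j\sqrt2$ in $(N_s,b_s]$ would have $1\le j\le N_s$, contrary to (2). Thus $f(b_s)=N_s$.

Suppose that $b_s$ and $b_{s'}$, with $s<s'$, reach the same leaf with rounding results congruent modulo 2. By Lemma 1 their midpoint $b$ reaches it too, with output $(N_s+N_{s'})/2$. Then $b-f(b)\ge1/(10N_s)$ and $b\ge256N_s$, contradicting (3). So $2^{T(2,B)}$ is at least the number of indices $s$, which is $\frac19\log B+O(1)$.

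For the upper bound assume integer data and $c_1/a_1\ge c_2/a_2$. The real optimum is $v=(b/a_1,0)$. A binary search with $\log\log B+O(1)$ tests finds the power of two $\sigma$ with $\sigma\le v_1+\frac12<2\sigma$. Put
$$U_\tau=\{u:\ u_1\ge-\sigma,\ u_2\ge-\tfrac12,\ au\le\tfrac12,\ cu\ge-\tau\}.$$
The integer points of $v+U_\tau$ are feasible. Let $\tau$ be the first of $\frac12,1,2,\dots$ for which every translate of $U_\tau$ contains an integer point, or $\infty$ if there is none. Every optimum $X$ lies in $v+2U_{\tau/2}$.

If $\tau>\frac12$, some translate of $U_{\tau/2}$ has no integer point. By Khinchin's flatness theorem [8, Theorem 2.1], its width in some primitive integer direction $w$ is bounded by an absolute constant. Hence $|w(X-v)|=O(1)$. If $\tau=\frac12$, the same holds with $w=c/\gcd(c_1,c_2)$.

The choice of $w$ depends only on $a,c,\sigma$. One rounding therefore yields $O(1)$ lattice lines, one of which contains $X$. Each line is solved with $O(1)$ roundings and tests. □

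## 4. The Knapsack Problem with $n$ Variables

Call $W=2^m$ *admissible* for $n$ if $m\ge1$ and
$$2(m+p)+12\le n,\qquad\text{where }p=\lceil\log(m+1)\rceil .$$
For $n\ge16$ the largest admissible $W$ exceeds $2^{n/2}/(128n)$.

THEOREM 2. *Let $W$ be admissible for $n$ and let $B\ge(64W)^W$. There are $n$ positive integer weights of $O(n\log B)$ bits such that, if their set of gaps is a union of $L$ pieces of rank at most $k$, then*
$$L\ge B^{1-(k+1)/W}(700W)^{-W}.$$

THEOREM 3. *Let $W$ be admissible for $n$ and let $B$ be large enough in terms of $n$. There are $n$ positive integer weights of $O(n\log B)$ bits such that, if their set of gaps is a union of pieces of ranks $k_1,\dots,k_L$, then*
$$\sum 2^{k_i+1}\ge\left\lfloor\frac{\log B}{25W}\right\rfloor^W.$$

Both rest on one construction, in which $n$ items examine the capacity modulo $W$ different numbers. It linearizes a product digit by digit, as in [10], but spends only two variables per digit. The aggregation of equations at the end is classical (see [15]), and storing independent data in residues follows [21].

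LEMMA 4. *Let $W$ be admissible for $n$. Let $R=\{gY:\ EY=e,\ Y\ge0\text{ integral}\}$ be a nonempty set of nonnegative integers, where $E,e,g$ are integral and $E$ has at most ten rows and ten columns. Let $D_0,\Delta,N$ be positive integers. Suppose that $N$ bounds $D_0$, $\Delta W$, the absolute values of the entries of $E,e,g$, and the coordinate sum of every solution $Y$. Put $B_0=8W^3N$.*

*Then there are positive integers $a_1,\dots,a_n$ of $O(n\log B_0)$ bits and an integer $b_0$ with the following property. For each integer $x$ with $\max R<x\le N$, the number $b_0+x$ lies in $[0,B_0\min a_i]$, and it is a nonnegative integer combination of the $a_i$ if and only if*
$$x=(D_0+i\Delta)t+u\quad\text{for some integers }0\le i<W,\ t\ge1,\ u\in R.\tag{4}$$

PROOF. For $1\le j\le m$ put $w_j=1$ and $\gamma_j=2^{j-1}\Delta$. For $m<j\le m+p$ put $w_j=2^{j-m-1}\le m$ and $\gamma_j=0$. By Bertrand's postulate, choose distinct primes $M_j$ with $mN<M_j\le2^jmN$. In nonnegative integers $t,y_j,s_j,Y$, consider $EY=e$ together with
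$$D_0t+\sum\gamma_jy_j+gY=x,\tag{5}$$
$$\sum w_jy_j=mt,\tag{6}$$
$$\sum w_j\,\frac{s_j-y_j+t}{M_j}=\sum w_j-m.\tag{7}$$

Suppose that (4) holds. Let $\epsilon_1,\dots,\epsilon_m$ be the binary digits of $i$, and choose the other $\epsilon_j\in\{0,1\}$ so that $\sum w_j\epsilon_j=m$. Then $y_j=\epsilon_jt$ and $s_j=(1-\epsilon_j)(M_j-t)$ give a solution. Since $2^p\le2m$, its coordinate sum is at most $4m^2WN+2N<B_0$.

Conversely, take a solution. If $t=0$, then (6) and (5) give $x\in R$, which is excluded. So $1\le t\le N$ and $y_j\le mt<M_j$. Put $\zeta_j=(s_j-y_j+t)/M_j$. The $M_j$ are distinct primes and $M_j\nmid w_j$, so (7) forces each $\zeta_j$ to be an integer. It exceeds $-1$, so it is nonnegative.

Let $I=\{j:\zeta_j=0\}$. By (7), $\sum_{j\in I}w_j\ge m$. For $j\in I$ we have $y_j=s_j+t\ge t$. Now (6) forces $y_j=t$ on $I$ and $y_j=0$ elsewhere, and (5) becomes (4).

It remains to form a single equation. Add a slack variable and require all the variables to sum to $H=B_0-1$. This preserves solvability and leaves at most $n$ variables. Clear denominators in (7) and write the equations as $A_iX=\beta_i$, $0\le i\le r$, with (5) first and the new equation last. Here $r=O(1)$.

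Let $U=B_0^{O(n)}$ bound the absolute values of all coefficients and right-hand sides for $1\le x\le N$, and let $G=4U(H+2)$. Define
$$a=\sum G^iA_i,\qquad b_0+x=\sum G^i\beta_i .$$
Each $a_j/G^r$ is within $2U/G$ of 1, and $(b_0+x)/G^r$ is within $2U/G$ of $H$. Hence $0<b_0+x<(H+1)\min a_j$. A solution of $aX=b_0+x$ therefore has coordinate sum at most $H$, so $|A_iX-\beta_i|<G$ for all $i$. Reduction modulo $G,G^2,\dots$ shows that all these differences vanish. Finally, repeat a weight if fewer than $n$ were used. □

PROOF OF THEOREM 2. Let $h$ be the largest even integer with $(64h)^W\le B$. Then $h\ge W$ and $h\ge B^{1/W}/128$. Let $D$ range over $3h,\dots,3h+W-1$, and let $\Lambda$ be the least common multiple of these numbers.

Apply Lemma 4 with $D_0=3h$, $\Delta=1$, $N=2\Lambda$ and $R=\{0,\dots,2h-1\}$, described by $Y_1+Y_2=2h-1$. Here $B_0\le16W^3(4h)^W\le B$. For $\Lambda<x\le2\Lambda$, the number $b_0+x$ is a gap exactly when
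$$x\bmod D\in[2h,D)\quad\text{for every }D.$$
Let $S$ be the set of these $x$.

Consider a progression $x_0,\dots,x_{2h}$ in $S$, with residues $r_i$ modulo some $D$. The number $r_{i-1}-2r_i+r_{i+1}$ is a multiple of $D$ of absolute value below $2(D-2h)<D$, so it is zero. Thus the $r_i$ form a progression of $2h+1$ terms among fewer than $2h$ integers, and they are equal. This holds for every $D$, so $\Lambda$ divides the common difference, which must be zero. Lemma 2 gives
$$L(2h)^{k+1}\ge|S|.\tag{8}$$

To count $S$, divide the residues modulo each $D$ into at most eight runs of at most $h/2$ consecutive numbers. At least $\Lambda/8^W$ classes modulo $\Lambda$ share the same run for every $D$. Fix one of them, $x'$. For each such class $x$, the residue of $x-x'-h/2$ lies in $(D-h,D)\subset[2h,D)$. Hence $|S|\ge\Lambda/8^W$.

In the partial fraction identity
$$\sum_{i=0}^{W-1}\binom{W-1}{i}\frac{(-1)^i}{3h+i}=\frac{(W-1)!}{\prod D},$$
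the left side is an integer multiple of $1/\Lambda$ and the right side is positive. Therefore $\Lambda\ge(3h/W)^W$. For $k<W$, (8) now yields
$$L\ge h^{W-k-1}\left(\frac3{16W}\right)^W\ge B^{1-(k+1)/W}(700W)^{-W}.$$
For $k\ge W$ the claim follows from $L\ge1$. □

PROOF OF THEOREM 3. We place a two-variable approximation problem in every residue. Let $\ell=\lfloor\log B/(25W)\rfloor$, $Q=64^{2\ell+1}$ and $P=\lfloor Q\sqrt2\rfloor$. Let $R$ consist of the numbers $\alpha+Q\beta$, with $0\le\alpha,\beta<Q$, for which
$$|Pj-Qi|\le\beta\quad\text{for some integers }1\le j\le\alpha,\ i\ge0.$$
The variables $\alpha,\beta,i,j$ and six slack variables describe $R$, and their sum is at most $14Q$.

For $1\le s\le\ell$ put $\alpha_s=64^s$, $\beta_s=Q/(16\alpha_s)$ and $u_s=\alpha_s+Q\beta_s$. All these are even integers. For $1\le j\le\alpha_s$ we have $j^2\le Q/64$, so (2) gives
$$|Pj-Qi|\ge Q/(4j)-j>\beta_s .$$
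Thus $u_s\notin R$.

For $s<s'$, the midpoint $(\alpha,\beta)$ of $(\alpha_s,\beta_s)$ and $(\alpha_{s'},\beta_{s'})$ has $\alpha\beta\ge\alpha_{s'}\beta_s/4\ge Q$. Dirichlet's theorem supplies $1\le j\le\alpha$ and $i\ge0$ with $|Pj-Qi|\le Q/\alpha\le\beta$. Thus $(u_s+u_{s'})/2\in R$.

Take $\Delta=W!\,Q^2$ and $D_0=1+\Delta$. The moduli $D=1+\Delta,\dots,1+W\Delta$ are odd, pairwise coprime and larger than $\max R$. Let $\Lambda$ be their product, and apply Lemma 4 with $N=2\Lambda$. Then $\log B_0\le24W\ell+O_n(1)\le\log B$.

Let $S$ consist of the $x\in(\Lambda,2\Lambda]$ whose residue modulo each $D$ is one of $u_1,\dots,u_\ell$. It has $\ell^W$ members, and $b_0+x$ is a gap for each. Two distinct members differ modulo some $D$. If their midpoint is an integer, its residue modulo this odd $D$ is $(u_s+u_{s'})/2$ with $s\ne s'$, so it does not give a gap. Apply Lemma 2 with $q=2$. □

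COROLLARY 1. *Take $c=a$. For the weights of Theorem 2, a program for $f$ with at most $k$ roundings per path has a path with at least*
$$\left(1-\frac{k+1}W\right)\log B-W\log(700W)$$
*tests. For the weights of Theorem 3, every program for $f$ has cost at least $W\log\log B-O_n(1)$.*

PROOF. Each leaf contributes one piece. A program with at most $t$ tests per path has at most $2^t$ leaves, which gives the first claim. The second follows from Lemma 1. □

COROLLARY 2. *If $n\ge2\log\log B+10$, then $T(n,B)=\Omega(\log B/\log\log B)$.*

PROOF. Let $\lambda=\log B$ be large, and let $W=2^m$ be the largest power of two not exceeding $\lambda/(4\log\lambda)$. Then $2^{m+p}\le\lambda/2$, so $W$ is admissible. Also $W\log(700W)\le\lambda/3$. By Corollary 1, some path has more than $W/2-1$ roundings or at least $\lambda/6$ tests. □

Binary search among the weights of all points of $\{0,\dots,B\}^n$ costs $O(n\log B)$. With about $2\log\log B$ items, then, nothing improves on it by more than a factor $O((\log\log B)^2)$.

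## 5. A Singly Exponential Algorithm

We now show that the dependence on $n$ in Corollary 1 is right, apart from the base of the exponential.

THEOREM 4. *For all $a,c,B$, some rounding program finds an optimal $X$ with $n^{O(1)}2^n$ roundings and $n^{O(1)}2^n\log\log B+O_n(1)$ tests.*

Lenstra's recursion treats each slice of the feasible region separately, which is too expensive here. We let many slices share one flat direction, grouping them by parity as in Doignon's theorem [6]. We also use the dyadic classification of slacks from [12] and a sliding objective as in [7].

LEMMA 5. *Let $M\subset\mathbb R^n$ be a convex body symmetric about $0$. Let the integer matrix $F$ map $\mathbb Z^n$ onto $\mathbb Z^r$, with $\|Fu\|_\infty\le C$ on $M$. Call $(M,F)$ dense if $M/n$ contains $n-r$ linearly independent integer vectors of $\ker F$.*

*(a) If $(M,F)$ is dense, $n$ roundings turn any $y$ with $Fy\in\mathbb Z^r$ into an integer point of $y+M$.*

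*(b) Otherwise $F$ extends by one row to an integer matrix $F'$ mapping $\mathbb Z^n$ onto $\mathbb Z^{r+1}$, with $\|F'u\|_\infty\le n\cdot n!+nC$ on $M$.*

PROOF. (a) Let $F^+$ be an integer right inverse of $F$. Write $y=F^+Fy+\sum\xi_iu_i$, where the $u_i$ are the independent vectors, and round each $\xi_i$.

(b) Mahler's theorem [4, Chap. VIII] says that, in dimension $e$, the last successive minimum of a symmetric body times the first minimum of its polar in the dual lattice is at most $e!$. Applied in $\ker F$, it gives a functional that maps $\mathbb Z^n\cap\ker F$ onto $\mathbb Z$ and is at most $n\cdot n!$ on $M\cap\ker F$.

This functional has an integer extension $w$. By the Hahn–Banach theorem it also has a real extension $\tilde w$ with the same bound on $M$. The difference $w-\tilde w$ is a combination of the rows of $F$. Subtract integer multiples of the rows from $w$ to bring the coefficients into $[0,1)$, and append $w$ to $F$. □

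LEMMA 6. *There is an integer $d=O(n)$ with the following property. Let each $G$ in a finite set $\mathcal G$ carry a positive vector $p_G\in\mathbb R^{2n+4}$ and a label $z_G\in\mathbb Z^n$. Call a probability vector $\alpha$ on $\mathcal G$ a mean if $2^d\alpha$ and $\sum\alpha_Gz_G$ are integral. Then there is a set $\mathcal Y$ of $O(n^22^n)$ means such that each $G$ satisfies*
$$p_G\le2^d\sum_H\alpha_Hp_H\quad\text{for some }\alpha\in\mathcal Y.$$
*The set $\mathcal Y$ depends only on the labels and on the order of the $p_G$ in each coordinate.*

PROOF. We may assume that $\mathcal G$ is not empty. Say that $\alpha$ *dominates* $G$ if $p_G$ is at most the coordinatewise maximum of the $p_H$ with $\alpha_H>0$. This implies the stated inequality.

Put $\varepsilon=2^{-n-2}$. Translates of an orthant in $\mathbb R^{2n+4}$ have VC-dimension $2n+4$, so two standard facts hold for every finitely supported distribution. Some multiset of $2^{O(n)}$ support points estimates the mass of every translate to within $\varepsilon$ [22]. Some set of $O(n^22^n)$ support points meets every translate of mass at least $\varepsilon$ [11]. We combine these with duality in the manner of [1].

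Take any distribution on $\mathcal G$, and a multiset of size $t$ as in the first fact. Regard its members as means concentrated at one point. In each round, pair off as many means as possible whose vectors $\sum\alpha_Gz_G$ agree modulo 2, and replace each pair by its average. At most $2^n$ stay unpaired, so the excess of their number over $2^n$ is at least halved.

Choose $d$ with $2^d$ at least the bound on $t$. After $d$ rounds at most $2^{n+1}$ means remain. One of them has absorbed a fraction $2\varepsilon$ of the multiset, so it dominates a set of mass at least $\varepsilon$.

By the minimax theorem, some distribution on means dominates every $G$ with probability at least $\varepsilon$. Apply the second fact to the coordinatewise maxima of these means. □

We assume integer data, by Lemma 3. For a *level* $\theta\ge0$ and a positive $\sigma\in\mathbb R^{n+2}$, put
$$K_\theta=\{x\in\mathbb R^n:\ x\ge0,\ ax\le b,\ cx\ge\theta\},$$
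$$s^\theta(x)=(x_1,\dots,x_n,\ b-ax,\ cx-\theta)+(\tfrac12,\dots,\tfrac12),$$
$$M(\sigma)=\{u:\ (|u_1|,\dots,|u_n|,|au|,|cu|)\le\sigma\}.$$
On $K_\theta$ the coordinates of $s^\theta$ lie between $\frac12$ and a constant $\Phi=B^{O_n(1)}$. Each can be found to within a factor 2 by a *search* of $\log\log B+O_n(1)$ tests.

A feasible integer point $X$ *attains* $\theta$ if $cX>\theta-1$. For $y\in K_\theta$,
$$\text{every integer point }X\text{ of }y+M(s^\theta(y))\text{ is feasible and has }cX\ge\theta-\tfrac12.\tag{9}$$

A *frame* of order $r$ is a quadruple $(\theta',y,\sigma,F)$ such that

- $\sigma$ and $F$ are constants of the current node;
- $y\in K_{\theta'}$ and $s^{\theta'}(y)\le\sigma$;
- $F$ maps $\mathbb Z^n$ onto $\mathbb Z^r$, with $\|Fu\|_\infty\le C_r$ on $M(\sigma)$.

There will be $O(n^22^n)$ frames of each order. Their rows and the constraints of $K_\theta$ give $O(n^42^n)$ normals, so a polytope with these normals has at most $V=2^{O(n^2)}$ vertices. Define
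$$C_0=1,\qquad C_{r+1}=2^{d+2}V\bigl(n\cdot n!+n2^{(r+1)d}C_r\bigr).$$
Then $\log C_r=O(n^3)$ for $r\le n+1$.

The algorithm keeps a level $\theta$, a point attaining it, and a list of frames with levels at most $\theta$. A point $x\in K_\theta$ with $cx>\theta$ is *$j$-live*, with label $z\in\mathbb Z^n$, if for every listed frame
$$s^{\theta'}(x)\le2^j\sigma\quad\text{implies that}\quad2^{-j}F(x-z)\text{ is integral}.\tag{10}$$
Integer points of $K_\theta$ with $cx>\theta$ are $j$-live for all $j$. Stage $r$ begins with the following invariant.

$(*)$ *Every $rd$-live $x$ has $s^\theta(x)\le\sigma$ for some listed frame of order $r$ and level $\theta$.*

In stage $r$ put $j=(r+1)d$. A *cover* for a level $\theta^*\ge\theta$ is a family of frames of order $r+1$ and level $\theta^*$, no larger than the bound in Lemma 6, such that every $j$-live $x$ with $cx>\theta^*$ has $s^{\theta^*}(x)\le\sigma$ for one of them.

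The stage first determines the $j$-live points. For each frame it computes $g=2^j\lfloor2^{-j}Fy\rfloor$. If the premise of (10) holds, then $x-y\in2^jM(\sigma)$, so $\|Fx-g\|_\infty\le2^j(C_r+1)$. The *arrangement* of the stage consists of the bounding hyperplanes of $K_\theta$ and, for every frame, the hyperplanes
$$s_i^{\theta'}(x)=2^j\sigma_i,\qquad(Fx)_i=g_i+e\quad(e\in\mathbb Z,\ |e|\le2^j(C_r+1)).$$

There are $2^{O(n^3)}$ of these, with constant normals. The $2^{O(n^4)}$ vertices are therefore available affine functions, and $O_n(1)$ tests determine all the relatively open faces. The premise of (10) is constant on each face, and so is $j$-liveness. Because $2^j$ divides $g$, the program knows which faces are live, and a label for each, without further rounding.

Let $\theta=\theta_0<\dots<\theta_L$ list $\theta$ and the values of $c$ at the vertices in $K_\theta$. The empty family is a cover for $\theta_L$.

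LEMMA 7. *Assume $(*)$ and let $0\le\ell<L$. With $O(n^32^n)$ searches, $n$ roundings and $O_n(1)$ other tests, a program can produce one of the following:*

*(i) a cover for $\theta_\ell$;*

*(ii) a point attaining $\theta_{\ell+1}$;*

*(iii) a level $\theta^*\in[\theta_\ell,\theta_{\ell+1}]$, a cover for it, and a point attaining it.*

PROOF. Let $\mathcal G$ be the set of $j$-live faces whose closure meets $K_{\theta_{\ell+1}}$. Every $j$-live point with $cx>\theta_\ell$ lies in one of them. For $G\in\mathcal G$, let $x_G$ and $x'_G$ be the averages of the vertices of $\bar G\cap K_{\theta_\ell}$ and of $\bar G\cap K_{\theta_{\ell+1}}$. Then $x_G\in G$ and $cx_G>\theta_\ell$. Put
$$\theta(\lambda)=\lambda\theta_\ell+(1-\lambda)\theta_{\ell+1},\qquad x_G(\lambda)=\lambda x_G+(1-\lambda)x'_G.$$
For $0<\lambda\le1$ we have $x_G(\lambda)\in G\cap K_{\theta(\lambda)}$.

For $0<\lambda<1$, each vertex of $\bar G\cap K_{\theta(\lambda)}$ either lies in $K_{\theta_{\ell+1}}$ or lies on an edge of $\bar G$ that reaches both levels $\theta_\ell$ and $\theta_{\ell+1}$. Hence this polytope equals $\lambda(\bar G\cap K_{\theta_\ell})+(1-\lambda)(\bar G\cap K_{\theta_{\ell+1}})$. On either summand, a nonnegative affine function is at most $V$ times its value at the average of the vertices. So for $0<\lambda\le1$,
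$$s^{\theta(\lambda)}(x)\le V\,s^{\theta(\lambda)}(x_G(\lambda))\qquad\text{for }x\in G\cap K_{\theta(\lambda)}.\tag{11}$$

Apply Lemma 6 to the labels of the faces and the vectors $p_G=(s^{\theta_\ell}(x_G),s^{\theta_{\ell+1}}(x'_G))$. Fix $\alpha\in\mathcal Y$ and put $y(\lambda)=\sum\alpha_Gx_G(\lambda)$.

We claim that $y(1)$ is $rd$-live with label $\sum\alpha_Gz_G$. Suppose a frame has $s^{\theta'}(y(1))\le2^{rd}\sigma$. Slacks are positive and the nonzero $\alpha_G$ are at least $2^{-d}$, so $s^{\theta'}(x_G)\le2^j\sigma$ whenever $\alpha_G>0$. For these $G$ the vector $2^{-j}F(x_G-z_G)$ is integral. Multiplying by the integers $2^d\alpha_G$ and adding proves the claim.

By $(*)$, some frame of order $r$, with data $\sigma$ and $F$, has $s^\theta(y(1))\le\sigma$. Thus $Fy(1)$ is integral. For this frame the premise of (10) holds throughout every $G$ with $\alpha_G>0$, so $Fx$ is integral, hence constant, on $G$. It follows that for $0<\lambda\le1$,
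$$Fy(\lambda)\in\mathbb Z^r,\qquad s^{\theta(\lambda)}(y(\lambda))\le2^j\sigma.\tag{12}$$

By $2n+4$ searches find constant vectors $\rho,\rho'$ with
$$\rho\le s^{\theta_\ell}(y(1))\le2\rho,\qquad\rho'\le s^{\theta_{\ell+1}}(y(0))\le2\rho'.$$
Put $\rho(\lambda)=\lambda\rho+(1-\lambda)\rho'$. Then
$$\rho(\lambda)\le s^{\theta(\lambda)}(y(\lambda))\le2\rho(\lambda),\qquad\rho(\lambda)\le2\rho(\lambda/2).\tag{13}$$

Call $\lambda$ *good* if $(M(\rho(\lambda)),F)$ is dense for some $\alpha\in\mathcal Y$. This depends only on constants now known. If $\lambda$ is good, then Lemma 5(a), (12), (13) and (9) give a feasible integer point $X$ with $cX\ge\theta(\lambda)-\frac12$.

Suppose instead that $\lambda$ or $\lambda/2$ is not good. For each $\alpha$ apply Lemma 5(b) at that parameter, where $C=2^jC_r$ by (12) and (13). By (13) and the choice of $C_{r+1}$,
$$\bigl(\theta(\lambda),\ y(\lambda),\ 2^{d+1}V\rho(\lambda),\ F'\bigr)$$
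is a frame of order $r+1$. These frames form a cover for $\theta(\lambda)$. Indeed, for $x\in G\cap K_{\theta(\lambda)}$, (11) and Lemma 6 give an $\alpha$ with
$$s^{\theta(\lambda)}(x)\le2^dV\,s^{\theta(\lambda)}(y(\lambda))\le2^{d+1}V\rho(\lambda).$$

Now consider $\lambda=1,\frac12,\frac14,\dots$, down to the first value below $1/(2\Phi)$. If 1 is not good, we have (i). If all these values are good, the last gives (ii), since $\theta_{\ell+1}-\theta_\ell\le\Phi$. Otherwise some $\lambda$ is good and $\lambda/2$ is not, and we have (iii). □

ALGORITHM 1

```
Given integers a, c, b.
(1) Set θ = 0, X = 0. List one frame of order 0,
    with level 0, y = 0, σ = (Φ, ..., Φ).
(2) For r = 0, ..., n:
    (a) Form the arrangement and θ_0 < ... < θ_L. Set lo = 0, hi = L.
    (b) While lo < hi, apply Lemma 7 with ℓ = ⌊(lo + hi)/2⌋:
          outcome (i):    hi ← ℓ
          outcome (ii):   lo ← ℓ + 1
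          outcome (iii):  leave the loop.
    (c) Set θ ← θ* after outcome (iii), and θ ← θ_lo otherwise.
        Let X be the point attaining θ. List the cover for θ.
(3) Output X.
```

PROOF OF THEOREM 4. The invariant $(*)$ holds after step (1). During step (2b), a point attaining $\theta_{lo}$ and a cover for $\theta_{hi}$ are always at hand, so step (2c) can be carried out. Raising the level and adding frames only removes live points. The new cover therefore establishes $(*)$ for stage $r+1$.

There is no frame of order $n+1$, so no point is $(n+1)d$-live at the end. Hence no feasible integer point has value above $\theta$. Since $cX$ is an integer greater than $\theta-1$, the point $X$ is optimal.

Each of the $n+1$ stages calls Lemma 7 at most $O(n^4)$ times and spends at most $n$ further roundings per frame. This makes $n^{O(1)}2^n$ searches and roundings, and $O_n(1)$ other tests. □

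COROLLARY 3. *Fix $n\ge16$, and let $W$ be the largest admissible number. Consider pairs $(\delta,k)$ such that, for all $B$ and all positive integer weights $a_1,\dots,a_n$, the gaps form a union of $O_n((\log B)^\delta)$ pieces of rank at most $k$. There is such a pair with $\delta,k\le n^{O(1)}2^n$. Every such pair has $\delta\ge W$ and $k\ge W-1$, even if the weights are limited to $O(n\log B)$ bits.*

PROOF. The leaves of the program in Theorem 4 give the pieces. The two inequalities follow from Theorems 3 and 2 as $B\to\infty$. □

## 6. Concluding Remarks

With the items fixed, the logarithmic bound of [13] improves to $\log\log B$ and no further. The improvement extends to every fixed $n$ at an exponential price, and it has almost disappeared when $n$ reaches $2\log\log B+10$.

These are bounds for rounding programs and for descriptions by pieces. They say nothing about preprocessing time or about Turing machine time. Some restriction on the arithmetic is unavoidable when constants are free. For integer data, the Chinese remainder theorem gives constants $A$ and $\Delta$ with $f(b)=A\bmod(1+(b+1)\Delta)$ throughout the range, so one remainder with a variable divisor would answer every query.

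The base of the exponential lies between $\sqrt2$ and $2$, and we have not determined it. We also do not know whether the lower bounds persist for programs that may err with small probability.
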